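\documentclass[10pt,conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\osc}{osc}
\newenvironment{pf}[1][Proof]{\par\noindent\textit{#1: }}{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{Infinite-Alphabet Sources Determined by Their Optimal Codes for $\beta$-Exponential Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a nonincreasing sequence $P=\{p(i)\}$ of positive probabilities, and the binary prefix codes that minimize $\log_a\sum_i p(i)a^{n(i)}$, where $n(i)$ is the $i$th codeword length. A single optimal code says little about $P$. We ask whether the family of optimal codes, indexed by $a$, determines $P$ exactly. It does if $p(i+1)/p(i)$ has a positive limit and $P$ either has finite R\'enyi entropy of every positive order or is asymptotic to a power law. No other source, however irregular, then shares an optimal code with $P$ at every $a$ for which $P$ has one. In particular, the known rule that selects a Golomb code for a geometric distribution characterizes that distribution. For general sources the answer is no: among sufficiently steep doubly exponential distributions we construct infinite-dimensional families whose optimal codes agree for every $a$.
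\end{abstract}

\section{Introduction, Motivation, and Main Results}

Huffman's algorithm \cite{Huff} turns real probabilities into integer codeword lengths, and much is lost on the way. Many sources have the same optimal code, and this remains true for infinite alphabets. A given Golomb code \cite{Golo}, for instance, minimizes expected length for a whole interval of geometric distributions \cite{GaVV}. This paper asks whether the lost information returns when the penalty is allowed to vary.

A \emph{source} is a sequence $P$ of probabilities $p(0)\ge p(1)\ge\cdots>0$ with sum $1$. A \emph{code} is identified with its lengths $N=\{n(i)\}$, which satisfy the Kraft inequality $\sum_i2^{-n(i)}\le1$. Sorting the lengths never hurts, so we take optimal codes to be nondecreasing. Campbell's $\beta$-exponential penalty \cite{Camp} with base $a=2^\beta$ is
\[
L_a(P,N)=\log_a\sum_i p(i)a^{n(i)},
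\]
read as expected length when $a=1$. A code is \emph{optimal at $a$} if its penalty is finite and least possible. For $a>1/2$ such a code exists exactly when the R\'enyi entropy of order $1/(1+\log_2a)$ is finite \cite{Baer06}. We write $a_c$ for the supremum of the bases at which $P$ has an optimal code. Thus $a_c=\infty$ if all R\'enyi entropies of positive order are finite, and $a_c=2^{\sigma-1}$ if $p(i)\sim Ci^{-\sigma}$.

Baer \cite{Baer07,Baer08} found optimal codes for two kinds of infinite source. For the geometric distribution $p_\theta(i)=(1-\theta)\theta^i$, the Golomb code G$k$ is optimal when
\begin{equation}
A_{k-1}<a\le A_k,\qquad A_k=\frac1{\theta^k+\theta^{k+1}},
\label{golomb}
\end{equation}
where $k\ge1$ and $A_0$ is replaced by $0$. For light tails, such as the Poisson, there is an optimal code that ends in a unary code. Baer observes that each Golomb code serves a range of $\theta$ and a range of $a$. Yet the bases at which the code changes reveal $\theta$. Could a source that is not geometric obey (\ref{golomb}) as well? More generally, \emph{do the optimal codes of a source determine it?}

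Say that $P$ and $Q$ \emph{share} a code at $a$ if that code is optimal at $a$ for both. Say that $P$ is \emph{determined by its codes} if $P$ is the only source that shares a code with $P$ at a dense set of bases in $(1/2,a_c)$. Equivalently, for each $Q\ne P$ there is an open interval of such bases on which no code is optimal for both. A designer whose model is wrong in any way then pays for it on a whole interval of penalties.

The question needs both a family of penalties and an infinite alphabet. If the two smallest probabilities of a finite source are distinct and below the rest, they always receive equal lengths, and the codes see only their sum. With an infinite alphabet there are infinitely many changes of code, but also infinitely many unknowns.

Earlier work on which sources have a given optimal code holds the penalty fixed. Longo and Galasso \cite{LoGa} classified finite sources by their Huffman codes, and Congero and Zeger \cite{CoZe} characterized all optimal codes of a finite source. For infinite alphabets, conditions under which unary and Golomb-like codes are optimal appear in \cite{Humb,Abr,KHN,LiYa}. These results describe regions of sources that one code cannot tell apart. We know of no earlier result that recovers a source from its optimal codes.

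The main result of Section~\ref{geo} is that $P$ is determined by its codes if $p(i+1)/p(i)\to\theta\in(0,1)$. This gives a converse to (\ref{golomb}). Section~\ref{heavy} proves the same when the ratio tends to $1$, provided that $a_c=\infty$ or $p(i)\sim Ci^{-\sigma}$. In neither section is anything assumed about the tail of the competing source. Section~\ref{light} shows that the conclusion can fail when the ratio tends to $0$. For $p(i)\propto16^{-4^i}$, the probabilities of symbols $0,1,3,7,15,\ldots$ can be varied independently, with the others adjusted to match, and no optimal code changes at any base. The Poisson distribution is covered by none of these results, and we leave it open. Section~\ref{exch} collects the tools.

\section{Exchanges and Changes of Code}
\label{exch}

For a code $N$, let $x_l$ be the number of codewords of length at most $l$, and let $d_l=x_l-x_{l-1}$. We also call the sequence $x$ the code. With $S(j)=\sum_{i\ge j}p(i)$, minimizing $L_a$ is the same as minimizing
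\[
F_a(N)=\sum_ip(i)\sum_{l<n(i)}a^l=\sum_{l\ge0}a^lS(x_l).
\]
An optimal code has Kraft sum $1$, since otherwise a long codeword could be shortened. That is,
\begin{equation}
\sum_{l\ge0}2^{-l}x_l=2.
\label{kraft}
\end{equation}
The number $k_l=\sum_{s\ge1}2^{-s}d_{l+s}$ of internal nodes at depth $l$ is then an integer that depends only on $x_0,\ldots,x_l$, and
\begin{equation}
d_{l+1}=2k_l-k_{l+1},\qquad 2k_l=\sum_{s\ge1}2^{-s}x_{l+s}-x_l.
\label{nodes}
\end{equation}

We use the coin-collector representation of Larmore and Hirschberg \cite{LaHi}, which was applied to nonlinear penalties in \cite{Baer06}. An \emph{item} $(i,l)$ at \emph{level} $l\ge0$ has \emph{width} $2^{-l}$, \emph{cost} $p(i)a^l$, and \emph{rate} $p(i)(2a)^l$, its cost per unit width. A code \emph{buys} the item if $i\ge x_l$ and \emph{leaves} it otherwise. Then $F_a$ is the cost of the bought items, and (\ref{kraft}) is the width of those left. We will often use the fact that a set of items at levels $l$ or deeper, of total width at least $2^{-l}$, has a subset of width exactly $2^{-l}$. (Take the items in order of decreasing width.)

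\begin{lemma}
\label{lem:exch}
Let $a\ge1$. Any set of items whose complement has width at most $2$ costs at least the optimal value of $F_a$. Hence, if an optimal code buys a set $\mathcal A$ and leaves a set $\mathcal B$ that is at least as wide, then $\mathcal A$ costs no more than $\mathcal B$.
\end{lemma}

\begin{pf}
If the cost is finite, the set has finitely many items for each symbol $i$, say $n(i)$. Replacing them by $(i,0),\ldots,(i,n(i)-1)$ increases neither the cost nor the width of the complement, and gives a code. For the second claim, buy $\mathcal B$ in place of $\mathcal A$.
\end{pf}

For $a\ge1$, an optimal code therefore satisfies the following inequalities whenever the indices are nonnegative:
\begin{gather}
p(x_l-1)\ge\sum_{s\ge1}a^sp(x_{l+s}),\label{down}\\
p(x_l)\le\sum_{s\ge1}a^sp(x_{l+s}-1),\label{up}\\
2a\,p(x_{l+1}+1)\le p(x_l-1),\quad p(x_l)\le2a\,p(x_{l+1}-2).\label{two}
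\end{gather}
If $d_l\ge1$, then (\ref{down}) holds for all $a>0$, because lowering $x_l$ by $1$ and raising every later term by $1$ gives another code.

Let $U_j=\sum_{s\ge1}a^sp(j+s-1)$, the weight of a unary subtree on the symbols from $j$ on. Baer's Theorem~2 \cite{Baer07}, which is due to Humblet \cite{Humb} for $a=1$, implies the following. If $p(j-1)\ge\max(p(j),U_{j+1})$ for all $j>r$, then some optimal code has $n(j+1)=n(j)+1$ for all $j>r$. We need this for every optimal code.

\begin{lemma}
\label{lem:unary}
If $p(j-1)>\max(p(j),U_{j+1})$ for all $j>r$, then every optimal code has $n(j+1)=n(j)+1$ for all $j>r$.
\end{lemma}

\begin{pf}
Fix $j>r$. Add $a\epsilon$ to $p(j)$ and subtract $\epsilon$ from $p(j+1)$. For small $\epsilon$ of either sign the hypothesis persists, and normalization does not matter. With $[n]=\sum_{l<n}a^l$, the value $F_a(N)$ changes by $\epsilon([n(j)+1]-[n(j+1)]-1)$. This is $-\epsilon$ for every code that is unary beyond $r$, so by Baer's theorem the optimum changes by $-\epsilon$. A code that is optimal at $\epsilon=0$ must have the same slope, so $n(j+1)=n(j)+1$.
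\end{pf}

From here through Section~\ref{heavy}, we assume that $p(i+1)/p(i)\to\theta\in(0,1]$, and that $a_c=\infty$ or $p(i)\sim Ci^{-\sigma}$. We let $Q$ be a source that shares a code with $P$ at a dense set of bases in $(1/2,a_c)$. We put
\[
h(i)=q(i)/p(i),\qquad y(i)=-\ln p(i),
\]
and our goal is to show that $h$ is constant. The increments of $y$ are bounded. So (\ref{two}) gives a constant $c$, depending only on $P$, such that every optimal code at a base $a\ge1$ satisfies
\begin{equation}
\begin{aligned}
y(x_{l+1})-y(x_l)&\le\ln a+c&&\text{for all }l,\\
y(x_{l+1})-y(x_l)&\ge\ln a-c&&\text{if }x_l\ge1.
\end{aligned}
\label{rec}
\end{equation}

The next lemma uses a compactness argument like that of \cite{LTZ}.

\begin{lemma}
\label{lem:switch}
The sources share a code at every $a\in(1,a_c)$. Suppose that a function of $x_0,\ldots,x_l$ takes different values on shared codes at two such bases. Then, at some base in the closed interval between them, it takes different values on two shared codes.
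\end{lemma}

\begin{pf}
Let $N_\nu$ be shared at $a_\nu\to a\in(1,a_c)$. Choose $\bar a>a$ with a shared code $\bar N$. The costs of the $N_\nu$ are bounded, so along a subsequence every length converges, and hence so does every $x_l$. Call the limit code $N$.

Let $M$ be any code of finite cost at $a$, for either source. Lengthen one distant codeword of $M$ by a bit, and move a much more distant tail of symbols below the freed node, using the codewords of $\bar N$. The resulting code $M'$ has finite cost at $\bar a$, and its cost at $a$ exceeds that of $M$ by as little as we wish. By Fatou's lemma,
\[
F_a(N)\le\liminf F_{a_\nu}(N_\nu)\le\lim F_{a_\nu}(M')=F_a(M').
\]
So $N$ is shared at $a$, which proves the first claim. It also shows that, for any value $v$, the bases having a shared code of value $v$ form a closed set, as do those having a shared code of some other value. Two nonempty closed sets that cover an interval must meet.
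\end{pf}

\begin{lemma}
\label{lem:top}
Fix $i$. For all large $m$ there is a base $a_{i,m}\in(1,a_c)$ with two shared codes $x,x'$ such that $x_m>i\ge x'_m$. As $m\to\infty$, $a_{i,m}\to a_c$ and $\ln a_{i,m}-\ln a_{0,m}$ stays bounded.
\end{lemma}

\begin{pf}
A fixed shared code has $x_m>i$ for all large $m$. Now fix $m$ and let $a\uparrow a_c$. The items below level $m$ whose rate exceeds that of $(0,m)$ have total width
\[
2^{-m}\sum_{r\ge1}2^{-r}\,\#\{u:(2a)^rp(u)>p(0)\}.
\]
This tends to infinity. If $a_c=\infty$, the first term does; for a power law, the terms at $a=a_c$ have a positive limit in $r$. An optimal code leaves width only $2$, so it buys a set of these items of width $2^{-m}$. By Lemma~\ref{lem:exch} it also buys $(0,m)$, that is, $x_m=0$. Lemma~\ref{lem:switch} now gives $a_{i,m}$. Since $F_a(x')\ge mp(i)$, we have $a_{i,m}\to a_c$.

The last claim is clear if $a_c<\infty$. Otherwise, note that each of the two bases has an optimal code with $x_m\ge1$ and one with $x_m\le i$. Let $x_m\ge1$ at $a$, and $x'_m\le i$ at $a'$. For large $a'$, (\ref{rec}) forces $x'_{m-1}=0$. It also gives
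\[
y(x_{m+s})-y(x'_{m+s})\ge y(0)-y(i)+s(\ln(a/a')-2c).
\]
If $a/a'$ exceeded a suitable constant, we would have $x_{m+s}>x'_{m+s}+i$ for all $s\ge1$, contradicting (\ref{kraft}).
\end{pf}

\section{Sources with Geometric Tails}
\label{geo}

Consider sources whose successive ratios converge to a number less than $1$. Besides the geometric distributions, these include their finite mixtures and the negative binomial and logarithmic distributions, as well as any finite modification of these.

\begin{theorem}
\label{thm:geo}
If $p(i+1)/p(i)\to\theta\in(0,1)$, then $P$ is determined by its codes.
\end{theorem}

\begin{corollary}
If the Golomb code given by (\ref{golomb}) is optimal for a source $Q$ at every $a>1/2$, then $q(i)=(1-\theta)\theta^i$ for all $i$.
\end{corollary}

We first show that $Q$ has the same limiting ratio as $P$. We then compare the two sources at the large bases $a_{i,m}$. Both parts use
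\[
V_l=\sum_{s\ge1}a^sS(x_{l+s}),\qquad R_l=V_l/S(x_l).
\]
For any source with limiting ratio $\theta<1$, we have $p(j)\sim(1-\theta)S(j)$. So (\ref{down}) and (\ref{up}) give
\begin{equation}
\theta-o(1)\le R_l\le1/\theta+o(1)\quad\text{as }x_l\to\infty,
\label{R}
\end{equation}
uniformly over all $a\ge1$ and all optimal codes.

The first lemma is an exponential version of the Golomb-like tails found in \cite{Abr,KHN}.

\begin{lemma}
\label{lem:tail}
If $a>1$, $k\ge2$ and $A_{k-1}<a<A_k$, then every optimal code for $P$ has $d_l=k$ for all large $l$.
\end{lemma}

\begin{pf}
We have $R_l=a(1+R_{l+1})S(x_{l+1})/S(x_l)$. By (\ref{R}) the $d_l$ are bounded, and hence so are the $k_l$. Put $G_l=\theta^{-2k_l}R_l$. By (\ref{nodes}),
\[
G_l=(1+o(1))\,a\,(\theta^{-k_{l+1}}+\theta^{k_{l+1}}G_{l+1}).
\]
An integer $\kappa$ minimizes $\theta^{-\kappa}+\theta^\kappa G$ exactly when $\theta^{2\kappa}G\in[\theta,1/\theta]$. So (\ref{R}) gives $G_l=(1+o(1))\Phi(G_{l+1})$, where $\Phi(G)=a\min_\kappa(\theta^{-\kappa}+\theta^\kappa G)$.

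Since $\Phi$ is continuous and increasing, both $\liminf G_l$ and $\limsup G_l$ are positive fixed points of $\Phi$. There is at most one, because $\Phi(G)/G$ is strictly decreasing. The number $G^*=a\theta^{-k}/(1-a\theta^k)$ satisfies $\theta<\theta^{2k}G^*<1/\theta$, so it is that fixed point. By (\ref{R}), $k_l=k$ for large $l$.
\end{pf}

\begin{lemma}
\label{lem:ratio}
$q(j+1)/q(j)\to\theta$.
\end{lemma}

\begin{pf}
In this proof $U_j$ and $S$ are formed from $Q$.

\emph{Rough bounds.} Let $a<A_1$ be a base with a shared code. Lemma~\ref{lem:unary} applies to $P$ for large $r$, so the code is eventually unary. Then (\ref{down}), applied to $Q$, gives
\begin{equation}
q(j)\ge U_{j+2}
\label{super}
\end{equation}
for large $j$. Define $\phi>0$ by $a(\phi+\phi^2)=1$, and put $E_j=U_j+a\phi U_{j+1}$. From (\ref{super}) and $U_j=a(q(j)+U_{j+1})$ we get
\begin{equation}
E_{j+1}\le\phi E_j,\qquad aq(j)\le E_j\le Cq(j).
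\label{E}
\end{equation}
Hence $q(j+d)\le C_\phi\phi^dq(j)$ for large $j$ and all $d\ge0$, with $\phi$ as close to $\theta$ as we wish.

Next take a shared code as in Lemma~\ref{lem:tail}, with $k\ge4$. Lemma~\ref{lem:exch} gives $q(x_l)\le4a^2q(x_{l+2}-4)\le4a^2q(x_{l+1})$ for large $l$. So the ratios $q(j+1)/q(j)$ are bounded away from $0$.

\emph{A limit sequence.} Suppose that the lemma is false. Then along some $j_\nu\to\infty$ the limits
\[
w(j)=\lim_\nu q(j_\nu+j)/q(j_\nu),\qquad j\in\mathbb Z,
\]
exist, have ratios bounded away from $0$, and satisfy $w(1)\ne\theta w(0)$. By Fatou's lemma, and letting $a\uparrow A_1$, the sequence $w$ satisfies (\ref{super}) for all $j\in\mathbb Z$ with $a=A_1$. It therefore satisfies (\ref{E}) with $\phi=\theta$. Forming $U_j$ and $E_j$ from $w$ at this base, put
\begin{gather*}
g_j=w(j)/\theta^j,\qquad u_j=U_j/\theta^j,\qquad e_j=E_j/\theta^j,\\
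\eta(j)=\sum_{d\ge0}\theta^dg_{j+d},\qquad \mu=\frac\theta{1+\theta}<\frac12.
\end{gather*}
Then $e_j$ is nonincreasing and within a constant factor of $g_j$.

Let $k$ be large and let $a$ be slightly above $A_{k-1}$. A shared code has $x_{l+s}=x_l+sk$ for large $l$ and all $s\ge0$. Replacing these terms by $x_l+1+s(k-1)$ preserves (\ref{kraft}), so
\[
\sum_{s\ge0}a^sS(x_l+sk)\le\sum_{s\ge0}a^sS(x_l+1+s(k-1)).
\]
Pass to the limit along a subsequence of the $j_\nu$ lying in one residue class modulo $k$. This is justified by the rough upper bound, with $a\phi^{k-1}<1$. Then let $a\downarrow A_{k-1}$ along a sequence of bases for which the resulting offset modulo $k$ is fixed. Note that $A_{k-1}\theta^k=\mu$ and $A_{k-1}\theta^{k-1}=1-\mu$. We obtain an integer $z_k\in(-k/2,k/2]$ such that, for all $z\equiv z_k\pmod k$,
\begin{multline}
\sum_{s\ge0}(1-\mu)\mu^s\eta(z+sk)\\
\le\sum_{s\ge0}\mu(1-\mu)^s\eta(z+1+s(k-1)).
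\label{narrow}
\end{multline}
In the same limits, (\ref{two}) becomes $w(z)\le2A_{k-1}w(z+k-2)$. Thus $g_z\le Cg_{z+k}$ with $C$ independent of $k$. Three applications give $e_{-k}\le C'e_k$ for all large $k$, so $e$ has finite positive limits at $\pm\infty$.

From $e_j=u_j+\mu u_{j+1}$ we get $u_j=\sum_{r\ge0}(-\mu)^re_{j+r}$, and we also have $g_j=u_j/A_1-\theta u_{j+1}$. As $g$ is not constant, neither is $e$. These formulas then show that $\eta$ is bounded and has limits $\eta_->\eta_+>0$ at $-\infty$ and $+\infty$, respectively.

\emph{The contradiction.} Pass to a sequence of $k$ along which $z_k\to\zeta\in\mathbb Z\cup\{\pm\infty\}$. Fix $r$, put $z=z_k-rk$ in (\ref{narrow}), subtract $\eta_-$ from both sides, and let $k\to\infty$. With $\eta(\pm\infty)=\eta_\pm$, the result is
\begin{multline*}
-\mu^r\eta_-\le\mu(1-\mu)^r\bigl(\eta(\zeta+1-r)-\eta_-\bigr)\\
-(1-\mu)^{r+1}(\eta_--\eta_+).
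\end{multline*}
Divide by $(1-\mu)^r$ and let $r\to\infty$. Since $\mu<1-\mu$, we get $\eta_-\le\eta_+$, which is false.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:geo}]
Fix $i$. Put $t_m=\ln a_{0,m}$ and $\tau=\ln(1/\theta)$. By Lemma~\ref{lem:top}, choose $B>c$ with $|\ln a_{i,m}-t_m|\le B$ for all large $m$. Let $\mathcal F_m$ be the set of pairs $(a,x)$ such that $x$ is shared at $a$ and $|\ln a-t_m|\le B$. Fix an integer $J$. Constants $C$ do not depend on $m$ or $s$, and $o(1)$ refers to $m\to\infty$, uniformly on $\mathcal F_m$.

\emph{Step 1: The codes of $\mathcal F_m$ are close together.} We claim that they satisfy
\begin{equation}
x_{m-1}=0,\quad x_m\le C,\quad|y(x_{m+s})-st_m|\le Cs
\label{close}
\end{equation}
for all $s\ge1$. The increments of $y$ tend to $\tau>0$. So, for $\delta,D\ge0$, the inequality $y(u)-y(v)\ge\delta-D$ implies $u-v\ge\delta/C-C(D+1)$.

Let $x^+$ and $x^-$ be shared at $a_{0,m}$, with $x_m^+\ge1$ and $x_m^-=0$. By (\ref{rec}), $y(x^+_{m+s})\ge st_m-Cs$ and $y(x^-_{m+s})\le st_m+Cs$. For $(a,x)\in\mathcal F_m$, put $\delta=y(x_{m+1})-t_m$.

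If $\delta\ge0$, then (\ref{rec}) gives $x_{m+s}-x^-_{m+s}\ge\delta/C-Cs$, while (\ref{kraft}) gives $\sum_s2^{-s}(x_{m+s}-x^-_{m+s})\le0$. Thus $\delta\le C$ in all cases. By (\ref{rec}), $x_m\le C$ and $x_{m-1}=0$. If $\delta<0$, then $x^+_{m+s}-x_{m+s}\ge|\delta|/C-Cs$, while $\sum_s2^{-s}(x^+_{m+s}-x_{m+s})\le x_m\le C$. So $|\delta|\le C$, and (\ref{close}) follows from (\ref{rec}).

In particular, $x_{m+1}\to\infty$, and any two codes of $\mathcal F_m$ differ by at most $Cs$ in the term $x_{m+s}$.

\emph{Step 2: Two codes at one base.} Let $(a,x),(a,x')\in\mathcal F_m$ and $m\le l\le m+J$. By (\ref{kraft}),
\[
d=\sum_{s\ge1}2^{-s}(x'_{l+s}-x_{l+s})
\]
is an integer, and it is bounded by Step 1. Replacing each $x'_{l+s}$, $s\ge1$, by $x_{l+s}+d$ preserves (\ref{kraft}). By Lemma~\ref{lem:exch} this cannot lower the cost, so $V'_l\le(\theta^d+o(1))V_l$. Reversing the roles of the codes gives
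\begin{equation}
V'_l=(\theta^d+o(1))V_l.
\label{shift}
\end{equation}
By Lemma~\ref{lem:ratio}, both (\ref{R}) and (\ref{shift}) hold for $Q$ as well as for $P$. Superscripts will indicate the source.

\emph{Step 3: Each level has a tie.} Let $m<l\le m+J$. Take shared codes $x$ at $\ln a=t_m-B$ and $x'$ at $\ln a=t_m+B$. Put $D_j=y(x'_j)-y(x_j)$. For $j>m$, Step 1 gives $D_j=\tau(x'_j-x_j)+o(1)(j-m)$, and (\ref{rec}) gives $D_{j+1}-D_j\ge2B-2c$. Therefore
\[
\tau(k'_l-k_l)=\sum_{s\ge1}2^{-s}(D_{l+s}-D_{l+s-1})+o(1)>0.
\]
By Lemma~\ref{lem:switch}, $\mathcal F_m$ contains two codes at the same base with $k_l<k'_l$. For these, (\ref{nodes}) and (\ref{shift}) give
\[
R'_l/R_l=\theta^{2(k'_l-k_l)}+o(1)\le\theta^2+o(1).
\]
In view of (\ref{R}), this forces $R_l=1/\theta+o(1)$ for both sources.

\emph{Step 4: Contraction.} Define the following functions on $\mathcal F_m$:
\[
\rho_l=\ln\frac{V_l^Q}{V_l^P},\quad H_l=\ln\frac{S^Q(x_l)}{S^P(x_l)},\quad v_l=\ln\frac{R_l^Q}{R_l^P}.
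\]
Write $\osc$ for the supremum minus the infimum over $\mathcal F_m$, and let $m<l\le m+J$. Step 1 and Lemma~\ref{lem:ratio} give $\osc H_l=o(1)$. Since $v_l=\rho_l-H_l$, we have $\osc v_l=\osc\rho_l+o(1)$. By Step 3, $v_l=o(1)$ at some point of $\mathcal F_m$.

From $V_{l-1}=aS(x_l)(1+R_l)$ we get
\[
\rho_{l-1}=H_l+\ln\frac{1+R_l^Q}{1+R_l^P}=H_l+\lambda v_l.
\]
Here $0\le\lambda\le1/(1+\theta)+o(1)$, by (\ref{R}) and the mean value theorem applied to $v\mapsto\ln(1+e^v)$. The factor $\lambda$ varies over $\mathcal F_m$, but $v_l$ nearly vanishes somewhere, so
\[
\osc\rho_{l-1}\le\frac{\osc\rho_l}{1+\theta}+o(1).
\]
By (\ref{R}), $\osc\rho_{m+J}\le4\tau+o(1)$. Thus $\limsup_m\osc\rho_m\le4\tau(1+\theta)^{-J}$. As $J$ is arbitrary, $\osc\rho_m\to0$.

\emph{Step 5: Conclusion.} For $j\in\{0,i\}$, take the two codes at $a_{j,m}$ with $x_m>j\ge x'_m$. At level $m$, the integer in Step 2 is $d=x_m-x'_m\ge1$. By (\ref{down}), (\ref{up}) and (\ref{shift}),
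\begin{align*}
p(j)&\ge p(x_m-1)\ge(1-\theta-o(1))V_m,\\
p(j)&\le p(x'_m)\le\Bigl(\frac{1-\theta}\theta+o(1)\Bigr)V'_m\le(1-\theta+o(1))V_m.
\end{align*}
The same holds for $Q$, so $\ln h(j)=\rho_m(a_{j,m},x)+o(1)$. Step 4 now gives $h(i)=h(0)$. As both sources have total mass $1$, $Q=P$.
\end{pf}

\section{Sources with Heavier Tails}
\label{heavy}

We turn to sources whose successive ratios tend to $1$. Here we never need to find the optimal codes. The first case below includes the stretched exponential distributions $p(i)\propto\exp(-i^\gamma)$, $0<\gamma<1$, and the discretized lognormal. The second includes the zeta, Yule--Simon and Gauss--Kuzmin distributions.

\begin{theorem}
\label{thm:heavy}
Suppose that either
\begin{enumerate}
\item $p(i+1)/p(i)\to1$ and $\sum_ip(i)^\alpha<\infty$ for all $\alpha>0$, or
\item $p(i)\sim Ci^{-\sigma}$ for some $C>0$ and $\sigma>1$.
\end{enumerate}
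Then $P$ is determined by its codes.
\end{theorem}

As before, small bases control the tail of $Q$, and large bases then give exact equality.

\begin{lemma}
\label{lem:slow}
If $i,j\to\infty$ with $|y(j)-y(i)|$ bounded, then $h(j)/h(i)\to1$.
\end{lemma}

\begin{pf}
Fix a shared code at a base $a>1/2$. Two changes preserve its Kraft sum, and so cannot lower its cost for either source.
\begin{enumerate}
\item[(a)] For $r\ge0$, lengthen one codeword of length $l$ by a bit, and shorten $2^r$ codewords of length $l+r+1$. The first symbol must be at least $(2a)^r$ times as likely as the least likely of the others.
\item[(b)] For $l,r\ge2$, shorten one codeword of length $l$ by a bit, and lengthen $2^r$ codewords of length $l+r-1$. The first symbol must be at most $(2a)^r$ times as likely as the most likely of the others.
\end{enumerate}

We first show that $d_l\to\infty$. Choose $D$ with $a+\cdots+a^D>1$, and fix $M$. Suppose that $d_l\ge1$ and $d_{l+1}\le M$ for some very large $l$. If $d_{l+2},\ldots,d_{l+D}$ are all less than $2^D$, then $p(x_{l+s})/p(x_l-1)$ is close to $1$ for $s\le D$, contradicting (\ref{down}). Otherwise, apply (a) to symbol $x_l-1$ and the earliest symbols of the first of these lengths that has at least $2^D$ codewords. Two symbols a bounded distance apart then have probability ratio at least $2a$, which is again impossible. So for large $l$, $d_l\ge1$ implies $d_{l+1}>M$, as required.

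Now let $i\le j$ be large, with $e=n(j)-n(i)$ bounded. Use (a) with codewords of length $n(j)-1$ if $e>2$, and use (b) with codewords of length $n(j)+1$. We find that both $p(i)/p(j)$ and $q(i)/q(j)$ lie between $(2a)^{e-2}$ and $(2a)^{e+2}$. The lower bound, applied to intermediate symbols, also shows that $e$ is bounded whenever $y(j)-y(i)$ is. Hence $\limsup|\ln(h(j)/h(i))|\le4\ln(2a)$. Let $a\downarrow1/2$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{thm:heavy}]
Fix $i$ and $\epsilon>0$. Choose $a^\circ\in(1,a_c)$ and an integer $\nu$ with $(a^\circ)^\nu>p(0)/p(i)$, and put $K=2^\nu+2$. Let $j\in\{0,i\}$ and $a=a_{j,m}$, with $m$ large enough that $a>a^\circ$. Of the two shared codes in Lemma~\ref{lem:top}, $x$ leaves the item $(j,m)$ and $x'$ buys it. Costs and rates refer to $P$ unless we say otherwise.

\emph{Step 1: Bands of items.} Given a finite set $\Lambda$ of positive integers, consider the items $(u,m+r)$ with $r\in\Lambda$. Form four \emph{bands}, according to whether the logarithm of an item's rate divided by that of $(j,m)$ lies in
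\[
(-2\epsilon,-\epsilon),\quad(-\epsilon,0),\quad(0,\epsilon)\quad\text{or}\quad(\epsilon,2\epsilon).
\]
We call the first two bands \emph{cheap} and the last two \emph{dear}. We claim that $\Lambda$ can be chosen so that, for large $m$, two properties hold. Each band has width at least $K2^{-m}$. Also, the extreme values of $h$ over all symbols in the bands, for both $j$ together, satisfy $h_{\max}\le e^\epsilon h_{\min}$.

Every such symbol has $|y(u)-y(j)-r\ln(2a)|<2\epsilon$. In the first case of the theorem, take $\Lambda=\{1\}$. Since $a\to\infty$ and the increments of $y$ tend to $0$, the number of items in each band tends to infinity. By Lemma~\ref{lem:top} the values $y(u)$ lie in an interval of bounded length, so Lemma~\ref{lem:slow} gives the second property.

In the second case, $\#\{u:p(u)>z\}\sim(C/z)^{1/\sigma}$ as $z\to0$, and $2a_c=2^\sigma$. So at $a=a_c$ each band has at least $\gamma2^r$ items at level $m+r$ for all large $r$, where $\gamma>0$ is a constant. Take $\Lambda=\{r_0,\ldots,r_0+\lceil K/\gamma\rceil\}$. The bands are defined by open conditions, so they keep these items when $a$ is near $a_c$. For large $m$ the values $y(u)$ lie in an interval whose length does not depend on $r_0$. By Lemma~\ref{lem:slow}, a large $r_0$ gives the second property.

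\emph{Step 2: The two codes split the bands.} We claim that $x$ buys width at least $2^{-m}$ from the cheap bands, and that $x'$ leaves width at least $2^{-m}$ in the dear bands.

By Lemma~\ref{lem:exch}, $x'$ leaves width less than $2^{-m}$ in the cheap bands, and $x$ buys width less than $2^{-m}$ from the dear bands. Suppose that the claim fails. Then there are two bands in each of which the items left by $x$ and bought by $x'$ have width at least $W=2^{\nu-m}$. Choose such sets $\mathcal A_1$ and $\mathcal A_2$ of width exactly $W$, one from each band, with $\mathcal A_1$ strictly cheaper.

The code $x'$ leaves no item at a level $l\le m-\nu$. If it did, it would leave $(0,l)$, and Lemma~\ref{lem:exch} would give $p(j)a^m\le p(0)a^l$, contrary to the choice of $\nu$. By (\ref{kraft}), the items bought by $x$ and left by $x'$ have total width at least $2W$. They therefore contain a set $\mathcal B$ of width exactly $W$. Lemma~\ref{lem:exch}, applied to $x'$ and then to $x$, gives
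\[
\mathrm{cost}(\mathcal A_2)\le\mathrm{cost}(\mathcal B)\le\mathrm{cost}(\mathcal A_1),
\]
a contradiction.

\emph{Step 3: Conclusion.} Take a set of width $2^{-m}$ that $x$ buys from the cheap bands. Its cost for $Q$ is at least $h_{\min}e^{-2\epsilon}p(j)a^m$. Since $x$ is optimal for $Q$ and leaves $(j,m)$, this cost is at most $q(j)a^m$. Thus $h(j)\ge e^{-2\epsilon}h_{\min}$. In the same way, a set that $x'$ leaves in the dear bands gives $h(j)\le e^{2\epsilon}h_{\max}$. Hence $|\ln(h(i)/h(0))|\le5\epsilon$. Since $\epsilon$ and $i$ are arbitrary, $Q=P$.
\end{pf}

The ratio condition alone is not enough. Let $p(0)>1/2$ and $p(i)\sim C/(i\ln^3i)$, so that $a_c=1$. For $a\le1$, every optimal code has $n(0)=1$, since otherwise it would pay to exchange symbol $0$ with the subtree of the root that does not contain it. Raising $p(0)$ and renormalizing therefore changes no optimal code.

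\section{Sources with Very Light Tails}
\label{light}

One might expect that $a_c=\infty$ is enough by itself, since every codeword then changes length infinitely often as $a$ grows. For very light tails, however, each change of code yields just one linear equation, and there are too few equations.

\begin{theorem}
\label{thm:light}
Let $P$ be proportional to positive weights with $w(0)\le1/16$ and $w(i+1)\le w(i)^4$ for all $i$. Let $h_0,h_1,\ldots$ be any numbers in $[1,3/2]$. Then there is a source $Q$, proportional to weights $q$ with
\[
q(2^g-1)=h_g\,w(2^g-1)\qquad\text{for all }g\ge0,
\]
that has exactly the same optimal codes as $P$ at every $a>0$.
\end{theorem}

\begin{pf}
Call positive weights $q$ \emph{steep} if $q(0)\le1/8$ and $q(i+1)\le q(i)^3$ for all $i$. If $1/2\le h(i)\le2$ for all $i$, then $q=hw$ is steep. We first find all optimal codes for steep weights. If $a\le1/q(m)$ and $j\ge m$, then
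\begin{equation}
U_{j+1}\le\sum_{s\ge1}q(j)^{3^s-s}\le\frac{q(j)^2}{1-q(j)}\le\frac{q(j)}7.
\label{steep}
\end{equation}

For $m\ge1$, define $g$ by $2^{g-1}<m+1\le2^g$, and put $i_m=2^g-m-2$. Let $N_m$ be the code that gives length $g-1$ to the symbols up to $i_m$, gives length $g$ to the other symbols below $m$, and puts the rest in a unary subtree rooted at depth $g$. If $m+1=2^g$, then $N_{m+1}=N_m$. Otherwise call $m$ \emph{active}. In that case $0\le i_m<m$, and $N_{m+1}$ is obtained from $N_m$ by exchanging the unary subtree with symbol $i_m$. So
\begin{equation}
F_a(N_{m+1})-F_a(N_m)=a^{g-1}(q(i_m)-U_m).
\label{diff}
\end{equation}

Given $a$, take the least $m\ge1$ with $aq(m)\le q(0)$. By (\ref{steep}) and Lemma~\ref{lem:unary}, every optimal code is unary from symbol $m$ on. It thus comes from an optimal code for the $m+1$ weights $q(0),\ldots,q(m-1),U_m$. If $m=1$, the code is $N_1$. If $m\ge2$, then $a>1$ and $aq(m-1)$ exceeds each of these weights. The parent of two sibling leaves has weight $a$ times their sum, so it is heavier than any leaf. Leaf depths then differ by at most $1$, since otherwise we could profitably exchange the parent of two deepest leaves with a shallowest leaf. The heaviest weights take the shallower places, so the code is $N_m$ or $N_{m+1}$.

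For active $m$, let $b_m$ be the base at which $U_m=q(i_m)$. Then (\ref{diff}) has the sign of $b_m-a$. Clearly $b_m\le1/q(m)$, and (\ref{steep}) then gives
\[
b_m\ge\frac{7q(m-1)}{8q(m)}>\frac1{q(m-1)}.
\]
So $b_m$ increases with $m$, and the sequence $\{b_m\}$ determines the set of optimal codes at every base.

It remains to find $h$ for which $hw$ has the same numbers $b_m$ as $w$. Using those of $w$, put
\[
\pi_{m,s}=b_m^{s+1}w(m+s)/w(i_m),\qquad s\ge0.
\]
These sum to $1$ over $s$. By (\ref{steep}), $\epsilon_m=\sum_{s\ge1}\pi_{m,s}\le w(m)/(1-w(m))$. Active indices are at least $2$, so $\sum_m\epsilon_m<1/100$. We need $h(i_m)=\sum_{s\ge0}\pi_{m,s}h(m+s)$ for every active $m$, that is,
\[
h(m)=h(i_m)+\sum_{s\ge1}\pi_{m,s}\bigl(h(m)-h(m+s)\bigr).
\]
Starting from any index and repeatedly replacing $m$ by $i_m$, we pass through distinct active indices and stop at an index $2^g-1$. Adding the equations along this path puts the system, with the prescribed values, in the form $h=h^\circ+Th$. Here $h^\circ$ takes the value $h_g$ at every index whose path stops at $2^g-1$, and $T$ is a linear operator on bounded sequences of norm at most $2\sum_m\epsilon_m<1/50$. So there is a bounded solution, and it lies within $1/25$ of $h^\circ$. In particular $1/2\le h\le2$, and $q=hw$ is as required.
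\end{pf}

For example, take $w(i)=16^{-4^i}$. As $a$ grows, the optimal lengths pass from $\{1,2,3,4,\ldots\}$ to $\{2,2,2,3,4,\ldots\}$ and on through the codes $N_m$. The same codes occur, with the same points of change, for sources in which $p(1)/p(0)$ is as much as half again as large.

The Poisson distribution lies between the sources of Theorems~\ref{thm:geo} and~\ref{thm:light}. Its ratios tend to $0$, so the factor $1/(1+\theta)$ in the proof of Theorem~\ref{thm:geo} gives no contraction, while its decay is far too slow for Theorem~\ref{thm:light}. We do not know whether it is determined by its codes.

\end{document}
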